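# Optimal Delay Tails for Contention with Limited Piggybacking under Worst-Case Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to constant factors, which worst-case delay tails can be achieved on a heavily loaded uplink with contention and piggybacking. There are $N$ first-in first-out stations, a slotted collision channel with immediate feedback, and no packet loss. At most $G$ piggybacked requests may follow each stand-alone request. The traffic is arbitrary, subject to an aggregate leaky bucket with rate $1-\varepsilon$ and burst size between $2$ and $N$, where $\varepsilon\ge N^{-2}$ is sufficiently small. We give a deterministic protocol with one parameter $R\le\min\{G+1,\varepsilon^{-1/2}\}$. Its delay tail is $O(NR/x)$ beyond a threshold of order $N/(\varepsilon R)$ and vanishes beyond order $N/\varepsilon$. We prove that every stable protocol, randomized or not, is dominated up to constants by one member of this family, at all deadlines and all moments simultaneously. This gives the order-optimal piggyback limit for each high percentile and each moment, and the trade-off between mean delay and jitter. For $\varepsilon\ge1/N$, neither contention nor piggybacking alone improves the order of round-robin delay.

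**Index Terms**—piggyback, contention, delay tail, jitter, lower bounds

## I. Introduction

A subscriber station (SS) in a request–grant network such as WiMAX must tell the base station (BS) that it has data. It can contend for the channel with a stand-alone bandwidth request (BR), which consumes uplink time. If it already holds a grant, it can instead piggyback the BR on a packet.

Iloridou, Papapetrou and Pavlidou [1] modeled the two mechanisms together, with a limit $G$ on consecutive piggybacked BRs. They observed that piggybacking lowers the mean delay, that it raises jitter, and that the right $G$ depends on the available bandwidth. Their fixed-point model describes one protocol under Poisson traffic. It leaves open whether a better protocol could obtain the gain without the jitter, and how much a given $G$ can achieve.

We answer these questions for worst-case traffic. Let the load be at most $1-\varepsilon$, put $\eta=1/\varepsilon$, and define

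$$
\Phi_R(x)=\begin{cases}1, & 0<x\le N\eta/R,\\ NR/x, & N\eta/R<x\le N\eta,\\ 0, & x>N\eta.\end{cases}\tag{1}
$$

Let $F(x)$ be the worst-case fraction of packets delayed by at least $x$ slots. We assume lossless first-in first-out (FIFO) stations, immediate feedback, a burst size between $2$ and $N$, and small $\varepsilon\ge N^{-2}$. Our contributions are:

- We give a deterministic protocol with piggyback limit $R-1$ and $F(84x)\le\Phi_R(x)$ for all $x$, whenever $R\le\sqrt\eta$ (Section IV).
- We prove the converse. For every stable protocol with limit $G$ there is one $R\le\min\{G+1,\sqrt\eta\}$ such that $F(cx)\ge c\,\Phi_R(x)$ for all $x$, where $c>0$ is a constant (Section V).
- We show that both mechanisms are needed. The converse holds with $R=1$ if piggybacking is forbidden. For $\varepsilon\ge 1/N$, it also holds with $R=1$ if contention is forbidden (Section V).
- We derive the optimal orders of percentiles, deadline-miss ratios and moments. In particular, order-optimal mean delay forces a root-mean-square delay larger by a factor $\Omega(\eta^{1/4})$ (Section VI).

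These are scaling laws, and we have not optimized the constants. The lower bounds use bursty traffic and make no claim about Poisson arrivals.

Section II reviews earlier work and Section III defines the model. Section VII concludes.

## II. Related Work

### A. Contention-based Requests with Piggyback

In IEEE 802.16, part of each uplink frame is divided into short transmission opportunities (TOs), in which SSs contend with stand-alone BRs. This is called broadcast polling. Vinel et al. [2] studied the capacity of such reservation systems. He et al. [3] modeled piggybacking without queues, and [1] included both queues and limited bandwidth. The analyses in [1], [3] fix the backoff rule and use a decoupling approximation.

### B. Delay Bounds for Multiple Access

For independent Bernoulli arrivals, Ouyang and Teneketzis [4] achieve mean delay at most $2N/\varepsilon$. For leaky-bucket traffic with burst size $b$, Chlebus, Kowalski and Rokicki [5] proved that the optimal deterministic queue size at load exactly one is $\Theta(N^2+b)$, and that stability at this load forces starvation. Bienkowski et al. [6] gave a competitive analysis of queue sizes. Below load one, Anantharamu et al. [7] proved a maximum delay of $2N/\varepsilon+O(b)$ for a collision-free round-robin protocol without control bits. We know of no earlier characterization of the achievable delay tails or of their dependence on $G$.

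We borrow three ideas. Stations that keep packets, so that visits to them are not wasted, appear in the Move-Big-To-Front algorithm of [5]. Signaling by a deliberate collision goes back to Binder [8]. Revealing only two participants of each collision follows Molle's genie argument [9].

## III. System Model and Assumptions

One BS serves $N$ SSs, whose buffers are unbounded and initially empty. Time is divided into unit slots. The BS makes each slot a data slot or splits it into $K$ TOs, where $K$ is fixed. A *use* of the channel is a data slot or a TO.

In each use, an SS may stay silent or send a stand-alone BR. In a data slot, a nonempty SS may instead send a packet, either plain or with a piggybacked BR. A transmission succeeds exactly when it is the only one. A use is *void* if it delivers no packet.

*(A1): The outcome of each use becomes public immediately.*
The outcome is silence, a collision, or the identity of the sender together with the kind of transmission and its BR. A BR may contain any message. In particular, unlike in [1], it may ask for several packets. Payloads carry no control information.

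*(A2): Decisions use only local and public information.*
An SS acts on its own arrival times so far, the public history and random coins. The BS acts on the public history and the coins. All coins may be shared. A protocol is *collision-free* if, in each use, the BS names a single SS that may transmit.

*(A3): Piggybacking is limited by $G\in\{0,1,\dots,\infty\}$.*
For finite $G$, an SS delivers no piggybacked BR before its first successful stand-alone BR, and at most $G$ after each one until the next. For $G=\infty$ there is no restriction.

*(A4): Any closed interval of length $t$ contains at most $\rho t+b$ arrivals in total, where $\rho=1-\varepsilon$.*
A *traffic* is an infinite arrival sequence that always obeys this bound. It may be random, but is independent of the protocol's coins.

*(A5): Each SS is FIFO, no packet is dropped, and the protocol is stable.*
Stability means that the total backlog satisfies $\mathbb E\,Q(t)=o(t)$ for every traffic.

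Number the packets in order of arrival. Let $D_i$ be the time from the arrival of packet $i$ to the start of its successful slot. For $x>0$ and $p\ge1$, define

$$
F(x)=\sup\limsup_{m\to\infty}\frac1m\sum_{i\le m}\mathbb P\{D_i\ge x\},\qquad
\mathcal D_p=\sup\limsup_{m\to\infty}\Big(\frac1m\sum_{i\le m}\mathbb E D_i^p\Big)^{1/p}.
$$

The suprema are over all traffics, so the worst traffic may depend on $x$ or $p$. Markov's inequality gives

$$
\mathcal D_p\ge xF(x)^{1/p}.\tag{2}
$$

Throughout, $c>0$ and all implicit constants depend only on $K$. The value of $c$ may decrease from line to line.

## IV. Scheduling the Requests of an SS

An SS that empties its queue loses the ability to piggyback. Our protocol, Countdown$(R)$, therefore makes each SS request slightly less than it holds.

Time is divided into frames of variable length. A *superframe* consists of $R$ frames, with levels $j=R-1,R-2,\dots,0$. Suppose that frame $f$ has level $j$ and starts at time $t_f$. If SS $i$ then has $u_i$ packets that it has not yet requested, it requests the oldest

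$$
r_i=(u_i-j)^+
$$

of them. Put $s_f=\sum_i r_i$ and $s_{-1}=0$. The frame has two phases.

1. *Request phase.* There are $N$ scheduled slots, which carry the packets left over from the previous frame. An SS with $r_i>0$ acts in slot $i$.
   - If it has already requested in this superframe, it piggybacks $r_i$ on its packet in that slot.
   - Otherwise it *contends*: it sends a stand-alone BR, whatever was scheduled in that slot. The BS sees a BR or a collision and inserts two slots. In the first, SS $i$ sends its BR alone. The second repeats slot $i$ as originally scheduled.
2. *Data phase.* The BS grants all but $\min\{s_f,N\}$ of the requested packets. It leaves over at least one packet of every SS with $r_i>0$ and places that packet in slot $i$ of the next request phase. The other leftover packets fill free slots of that phase.

An SS that requests at level $j\ge1$ retains $j$ unrequested packets, so it requests again at level $j-1$. It also has a leftover packet on which to piggyback. Hence it contends at most once per superframe and then piggybacks at most $R-1$ times. The protocol needs no knowledge of $\varepsilon$ or $b$.

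**Theorem 1.** *Let $b\le N$ and let $1\le R\le\sqrt\eta$ be an integer. Countdown$(R)$ has piggyback limit $R-1$, and no delay exceeds $42N\eta$. Moreover,*

$$
F(x)\le\frac{8NR}{x}\quad\text{for }x\ge\frac{84N\eta}{R},\qquad
\mathcal D_p\le42N\eta\Big(\frac1R+\Big(\frac R\eta\Big)^{1/p}\Big)\quad\text{for }p\ge1.
$$

*In particular, $F(84x)\le\Phi_R(x)$ for all $x>0$.*

*Proof.* Let $\kappa_f\le\min\{N,s_f\}$ be the number of contenders in frame $f$. The frame has length

$$
\ell_f=\max\{N,s_f\}+2\kappa_f\le N+3s_f\tag{3}
$$

and contains $2\kappa_f+(N-s_{f-1})^+$ void slots.

*Frame lengths.* Put $Z=2N\eta/R$, and call frame $f$ *light* if $s_f<Z$. Frame $0$ is light. At the start of a light frame, the backlog is at most $s_f+N(R-1)+N<Z+NR$.

Suppose that $f$ is not light, and let $f-m$ be the last light frame before it. The $m$ frames $f-m,\dots,f-1$ last at least $(m-1)Z$ slots. They meet at most $m/R+2$ superframes, each with at most $N$ contentions. Only the first two of these frames can have an unfilled request phase. By (A4) and $\varepsilon Z=2N/R$,

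$$
\begin{aligned}
Q(t_f)&\le Z+NR+b-\varepsilon(m-1)Z+2N(m/R+2)+2N\\
&\le Z+NR+b+8N.
\end{aligned}
$$

Since $s_f\le Q(t_f)$ and $b\le N\le NR\le N\eta/R$, every frame satisfies

$$
\ell_f\le Z+NR+b+10N\le\Lambda:=14N\eta/R.
$$

*Delays.* A frame *holds* a packet if the packet is present at the start of the frame and is still unrequested at its end. A frame holds at most $NR$ packets. A packet is held by at most $R-1$ frames, because a frame of level $0$ holds none.

Let $H_i$ be the total length of the frames that hold packet $i$. The packet waits at most $\Lambda$ for the next frame to start. It is sent in the frame in which it is requested or in the following one. Therefore

$$
D_i\le3\Lambda+H_i,\qquad H_i\le(R-1)\Lambda,\tag{4}
$$

and $D_i\le(R+2)\Lambda\le42N\eta$.

The frames that hold any of the first $m$ packets start within $R\Lambda$ of the $m$th arrival or earlier. They therefore request at most $m+R\Lambda+b$ packets in total. By (3),

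$$
\sum_{i\le m}H_i\le mNR+3NR(m+R\Lambda+b).
$$

The long-run average of $H_i$ is thus at most $4NR$. For $x\ge6\Lambda$, the event $D_i\ge x$ implies $H_i\ge x/2$, which gives the tail bound. Finally, (4) and Minkowski's inequality give

$$
\mathcal D_p\le3\Lambda+\big((R\Lambda)^{p-1}\,4NR\big)^{1/p}\le42N\eta/R+14N\eta(R/\eta)^{1/p}.\qquad\blacksquare
$$

Appendix B gives a variant in which BRs never collide with data, as in broadcast polling. It loses a factor $O(\log 2R)$.

## V. Performance Limits of All Access Schemes

In this section and the next we assume

$$
2\le b\le N,\qquad \eta_0\le\eta\le N^2,\tag{5}
$$

where $\eta_0$ is a sufficiently large constant depending on $K$.

The argument has two steps. First, a protocol that serves unexpected bursts quickly must already hold a reserve of packets at many SSs. Second, if the bursts can begin at any moment, the reserve must be kept permanently. Under FIFO, it then delays the packets that pass through those SSs.

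Group $3n$ of the SSs into $n=\lfloor(N-1)/3\rfloor$ *triples*, and call one remaining SS the *filler*. By (5) we may assume $n\ge6000$. In all traffics below, exactly two packets arrive at each *instant* $0,\theta,2\theta,\dots$, where $\theta=2/\rho\in[2,4]$. Thus (A4) holds and the rate is exactly $\rho$.

### A. The Reserve Needed to Detect Bursts

Fix positive integers $J,W,k$. Put $T=J\theta$ and $L=2kW$. A *test* consists of $k$ windows. Each window has $2W$ epochs, and each epoch has $J$ instants and lasts for time $T$.

Each epoch $e$ independently selects a uniform triple $g_e$ and a uniform member $z_e$ of that triple. The other two members receive one packet each at every instant of the epoch. These packets form *burst* $e$. Sending the burst to a random pair prevents the recipients from announcing it without risk of a void use.

The first $W$ epochs of each window are *monitored*. A monitored epoch is *missed* if none of its packets is delivered in a use that starts in its window. All packets of a missed epoch have delay at least $WT$.

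**Lemma 1.** *Fix the coins and the arrivals before a test. Suppose that triple $h$ holds $q_h$ packets just before the test, and put $\Psi=\sum_h\min\{q_h,k\}$. Let $\phi$ be the expected fraction of monitored epochs that are missed. Then*

$$
1-\phi\le\frac Ln+\frac{36M}{L}+\sqrt{\frac{4(M+\Psi)}{kn}+\frac3n}\tag{6}
$$

*holds in each of the following forms:*

*(a) with $M$ the expected number of void uses in the test;*

*(b) with $\Psi$ replaced by $0$, if $M$ also counts the uses that deliver a piggybacked BR;*

*(c) as in (a) but without the term $36M/L$, if the protocol is collision-free.*

The proof is in Appendix A.

### B. The Delay Caused by the Reserve

**Lemma 2.** *Let $J,W,k,v$ be positive integers with $2kW\le n/10$ and $3n\le v\le2WJ$. Suppose that a stable protocol has $F(WT)<1/60$.*

*(i) Suppose that $k\ge288$. If $K\varepsilon T\le1/2400$, or if the protocol is collision-free and $K\varepsilon WT\le n/2400$, then*

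$$
F\Big(\frac{kv}{288}\Big)\ge\frac{n}{288\,v}.
$$

*(ii) If the protocol has a finite limit $G$, then $(G+1)K\varepsilon T>1/2400$.*

*Proof.* *The traffic.* A *round* consists of $v$ instants. The first $3n$ give two packets to each member of each triple in turn, and the others go to the filler. Put $U=\lfloor LJ/v\rfloor$, so that $U\ge k$ and $U\ge LJ/(2v)$.

The traffic consists of independent *cycles* of $3LJ$ instants. A cycle begins with $k$ compulsory rounds, followed by at most $U$ optional rounds. After each optional round, with probability $1/U$, the rounds stop and a test begins. All instants after the test go to the filler, as do those after the last round if no test occurs.

This fits in a cycle because $(k+U)v\le2LJ$. Each cycle lasts for time $3LT$ and contains $6LJ$ packets. It has a test with probability $\pi=1-(1-1/U)^U\ge1/2$.

*Averaging.* Choose one of the first $m$ cycles uniformly, and condition on its having a test. Let bars denote expectations in this experiment, and let $m\to\infty$. By Jensen's inequality, (6) holds for $\bar\phi,\bar M,\bar\Psi$.

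The monitored epochs of a test contain $LJ$ packets. Hence $\pi\bar\phi/6\le F(WT)+o(1)$, and so $\bar\phi\le1/5$ for large $m$.

By stability, the expected number of slots before time $t$ that deliver no packet is $\varepsilon t+o(t)$. Each such slot contains at most $K$ uses. In forms (a) and (c) we therefore have

$$
\bar M\le6K\varepsilon LT+o(1).\tag{7}
$$

Every successful stand-alone BR occupies a void use. By (A3), the same bound multiplied by $G+1$ holds in form (b).

*Proof of (ii).* Suppose that $(G+1)K\varepsilon T\le1/2400$. Then $\bar M\le L/400+o(1)$ in form (b), and (6) gives $0.8\le0.1+0.09+\sqrt{0.004}+o(1)$. This is false.

*Proof of (i).* If $K\varepsilon T\le1/2400$, form (a) gives

$$
0.61\le\sqrt{4\bar\Psi/(kn)+0.004}+o(1).
$$

In the collision-free case, (7) gives $\bar M\le kn/200+o(1)$, and form (c) gives

$$
0.7\le\sqrt{4\bar\Psi/(kn)+0.023}+o(1).
$$

In both cases $\bar\Psi\ge kn/12$ for large $m$.

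Put $d=\lfloor k/288\rfloor\ge1$, and call a triple *stocked* if it holds at least $12d$ packets. If $Y$ triples are stocked just before the test, then $\Psi\le12dn+kY\le kn/24+kY$. Hence $\bar Y\ge n/24$.

After each optional round, the test starts with probability $1/U$, independently of the past. So, on average over the cycles, the expected number of pairs (optional round, triple stocked at its end) is

$$
U\pi\bar Y\ge Un/48.
$$

Some SS in a stocked triple holds at least $4d\ge2(d+1)$ packets. By FIFO these are its most recent arrivals. They include the two packets that it received $d$ rounds earlier, and that round exists because $d\le k$. These two packets have waited at least $dv\theta\ge kv/288$.

Different pairs give different packets. The expected fraction of packets with this much delay is therefore at least

$$
\frac{Un/24}{6LJ}\ge\frac{n}{288\,v}.\qquad\blacksquare
$$

### C. Determining the Delay Tail

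**Theorem 2.** *Assume (A1)–(A5) and (5). For every protocol with limit $G$ there is an integer $1\le R\le\min\{G+1,\sqrt\eta\}$ such that*

$$
F(cx)\ge c\,\Phi_R(x)\quad\text{for all }x>0,\qquad
\mathcal D_p\ge cN\eta\Big(\frac1R+\Big(\frac R\eta\Big)^{1/p}\Big)\quad\text{for all }p\ge1.
$$

*If the protocol is collision-free and $\eta\le N$, this holds with $R=1$.*

*Proof.* The moment bound follows from (2) and the tail bound at $x=N\eta/R$ and $x=N\eta$. We prove the tail bound.

Take $J=\lfloor\eta/(2400K\theta)\rfloor$. Then $T\ge c\eta$ and $K\varepsilon T\le1/2400$. For $288\le k\le k_1:=\lfloor\sqrt\eta/100\rfloor$, put $W_k=\lfloor n/(20k)\rfloor$. By (5) we have $k\le n/25$ and $k\le J/60$. It follows that

$$
W_k\ge\frac{n}{40k},\qquad 2W_kJ\ge3n,\qquad W_kT\ge\frac{cN\eta}{k}.
$$

If $F(W_kT)\ge1/60$ for every such $k$, then $F(cN\eta)\ge1/60$, and $R=1$ works.

Otherwise, let $k$ be the largest value with $F(W_kT)<1/60$. For $0<x\le2kW_kJ/288$, apply Lemma 2(i) with $v=\max\{3n,\lceil288x/k\rceil\}$. Since $kW_kJ\ge cN\eta$, we obtain

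$$
F(x)\ge c\min\{1,Nk/x\}\qquad\text{for }0<x\le cN\eta.\tag{8}
$$

We also have

$$
F(cN\eta/k)\ge c.\tag{9}
$$

For $k<k_1$, this follows from $F(W_{k+1}T)\ge1/60$. For $k=k_1$, it follows from (8), because $\eta/k=O(k)$. If $k\le G+1$, then (8) and (9) prove the claim with $R=k$.

If $k>G+1$, take $R=G+1$. Inequality (8) remains true with $R$ in place of $k$. Now apply Lemma 2(ii) with one window, $W=\lfloor n/20\rfloor$, $v=3n$ and $J=\lfloor\eta/(2400RK\theta)\rfloor$. These values are allowed, since $R\le\sqrt\eta$ gives $J\ge32$. The conclusion of Lemma 2(ii) fails for them, so $F(WT)\ge1/60$. This is (9) with $R$ in place of $k$.

Finally, let the protocol be collision-free and let $\eta\le N$. Take $W=1$, $k=\lfloor n/20\rfloor$, $v=3n$ and $J=\lfloor n\eta/(2400K\theta)\rfloor$. By Lemma 2(i), either $F(T)\ge1/60$ or $F(kn/96)\ge1/864$. Both $T$ and $kn$ are at least $cN\eta$, so $R=1$ works. $\blacksquare$

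## VI. Results and Design Rules

By Theorems 1 and 2, optimizing a delay tail or moment over all protocols reduces, up to constants, to choosing $R$.

**Corollary.** *Assume (A1)–(A5) and (5), and optimize over all protocols with limit $G$.*

1. *Percentiles. For $0<\delta\le c$, the infimum of the deadlines $x$ for which $F(x)\le\delta$ is achievable is*
$$
\Theta\Big(N\min\Big\{\eta,\ \frac{\eta}{G+1}+\sqrt{\eta/\delta}\Big\}\Big).
$$
2. *Deadline misses. For $G=\infty$ and $N\sqrt\eta\le x\le cN\eta$, the optimal $F(x)$ is $\Theta(N^2\eta/x^2)$. For $x>42N\eta$ it is zero.*
3. *Moments. For every $p\ge1$, the optimal $\mathcal D_p$ is*
$$
\Theta\Big(\frac{N\eta}{G+1}+N\eta^{p/(p+1)}\Big).
$$
4. *Jitter. Every protocol satisfies $\mathcal D_1\mathcal D_2^2\ge cN^3\eta^2$. Countdown$(R)$ attains this order for every $\eta^{1/3}\le R\le\eta^{1/2}$.*

*Proof.* 1) Suppose that $F(x)\le\delta$, with $\delta$ smaller than the constant of Theorem 2. Then either $x\ge cN\eta$, or both $x\ge cN\eta/R$ and $x\ge cNR/\delta$. Multiplying the last two inequalities, and also using $R\le G+1$, gives the lower bound. For the upper bound, $x=43N\eta$ always suffices. If $\delta\eta\ge1$, we may also take $R=\min\{G+1,\lceil\sqrt{\delta\eta}\rceil\}$ and $x=84N\eta/R+8NR/\delta$.

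2) For every $R$ and every $x\le N\eta$, we have $\Phi_R(x)\ge\min\{1,N^2\eta/x^2\}$. This gives the lower bound. For the upper bound, take $R=\lceil84N\eta/x\rceil$. If this exceeds $\sqrt\eta$, then $x=O(N\sqrt\eta)$ and $F\le1$ suffices.

3) The two terms of the moment bounds balance at $R=\eta^{1/(p+1)}$. Take $R=\min\{G+1,\lfloor\eta^{1/(p+1)}\rfloor\}$.

4) Theorem 2 gives $\mathcal D_1\ge cN\eta/R$ and $\mathcal D_2\ge cN\sqrt{\eta R}$ with the same $R$. Theorem 1 matches both in the stated range. $\blacksquare$

**Table I.** Optimal orders for $\eta_0\le\eta\le N$.

| Criterion | Either mechanism alone | Both mechanisms | Order of $G+1$ needed |
|---|---|---|---|
| Mean delay | $N\eta$ | $N\eta^{1/2}$ | $\eta^{1/2}$ |
| Root-mean-square delay | $N\eta$ | $N\eta^{2/3}$ | $\eta^{1/3}$ |
| $(1-\delta)$-quantile, $\varepsilon\le\delta\le c$ | $N\eta$ | $N(\eta/\delta)^{1/2}$ | $(\delta\eta)^{1/2}$ |
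| Maximum delay | $N\eta$ | $N\eta$ | $1$ |

In the second column of Table I, the lower bounds are Theorem 2 with $R=1$. The upper bounds come from the round-robin protocol of [7, Theorem 1], which uses neither mechanism.

No value of $R$ is best for every criterion. A protocol with mean delay $O(N\eta^{1/2})$ has root-mean-square delay $\Omega(N\eta^{3/4})$, although $N\eta^{2/3}$ is possible with a larger mean. Under worst-case traffic, the conflict between mean delay and jitter observed in [1] is therefore unavoidable. If at most a fraction $\varepsilon$ of the packets may be late, piggybacking does not improve the order of the deadline at all.

## VII. Conclusion

For lossless FIFO stations under leaky-bucket traffic in the range (5), every worst-case delay tail is at least one of the curves (1), up to constants. Each curve is achieved by a simple rule: an SS withholds as many packets from its request as it has piggybacked BRs left. The limit $G$ determines which curves are available. We have not determined sharp constants, the range $\varepsilon<N^{-2}$, or the optimal tails when SSs may reorder packets.

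## Appendix A: Proof of Lemma 1

A use belongs to the epoch and window in which it starts. A packet is *old* if it arrived before the test.

In forms (a) and (c), call a transmission *ordinary* if it carries a packet. In form (b), only a plain packet is ordinary. A use is *marked* unless it has exactly one transmission and that transmission is ordinary. In every form, $M$ is the expected number of marked uses in the test. We first treat (a) and (b).

*Step 1: openings.* Order the SSs with those outside the triples first, followed by triples $1,\dots,n$. A use *reaches* triple $h$ if fewer than two SSs before $h$ transmit. A use that does not reach $h$ is a collision whatever $h$ does.

Let $e$ be monitored. A triple is *fresh* for $e$ if no other epoch of the test selects it. Call $e$ *isolated* if $g_e$ is fresh, which fails with probability at most $L/n$. The *reference run* for $e$ is the run with burst $e$ deleted. It does not depend on $(g_e,z_e)$.

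Suppose that $e$ is isolated, and follow the uses from the start of $e$ to the end of its window. For each member $s$ of $g_e$, let $a_s^1$ and $a_s^0$ be its actions, given the current public history, if it does or does not receive packets from burst $e$. We say that $e$ is *opened* in the first use that reaches $g_e$ and has $a_s^1\ne a_s^0$ for some $s$.

Before the opening, the public history equals that of the reference run, for each value of $z_e$. This follows by induction: in every earlier use, either the triple acts as in the reference run or the use is a collision in both runs. Hence the actions $a_s^0,a_s^1$ are well defined, and neither they nor the time of the opening depend on $z_e$.

If an isolated $e$ is never opened, each member of $g_e$ delivers as many packets by the end of the window as in the reference run. There it has only old packets. By FIFO, $e$ is then missed.

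Call an opening *safe* if, for each of the three values of $z_e$, exactly one member of the triple transmits and its transmission is ordinary. Otherwise call it *risky*. It remains to count both kinds.

*Step 2: risky openings.* Reveal every $g_e$, and reveal $z_e$ unless $e$ is monitored and isolated. Each triple now has at most one hidden variable.

Simulate each use by inspecting the SSs in order, one triple at a time, and stop once two transmitters have been found. Reveal a hidden $z_e$ when $e$ is opened or when its window ends. The revealed values determine the public history and the choice of the next value to reveal. The hidden values therefore remain independent and uniform.

At any opening, some $a_s^0$ or $a_s^1$ is a transmission. The triple thus contains a transmitter with conditional probability at least $1/3$. At most two openings in a use can produce transmitters. So, given that a use has a first risky opening, the expected number of openings in that use from this one onward is at most $6$.

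At the first risky opening, condition also on all hidden values other than $z_e$. This fixes the actions outside $g_e$.

- If some SS outside $g_e$ transmits, there is a collision with probability at least $1/3$.
- If none does, the use is marked with probability at least $1/3$, because the opening is risky.

The expected number of risky openings in a use is therefore at most $18$ times the probability that the use is marked. There are $L/2$ monitored epochs, so the expected fraction with a risky opening is at most $36M/L$.

*Step 3: safe openings.* Fix a monitored epoch $e$ in window $w$, and condition on all other epochs. Let $S$ be the set of fresh triples $h$ for which $g_e=h$ would lead to a safe opening. Let $\tau_h$ be the use in which that opening would occur.

We claim that, for $h\in S$, the following holds in the reference run: use $\tau_h$ reaches $h$, a member of $h$ transmits in it, and it is either marked or delivers an old packet of $h$.

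Let $\xi_s^1$ and $\xi_s^0$ indicate whether $a_s^1$ and $a_s^0$ are transmissions. Safety gives

$$
\sum_s\xi_s^1+\xi_z^0-\xi_z^1=1\qquad\text{for each member }z.
$$

Thus $\xi_z^0-\xi_z^1$ has the same value for all three members.

- The value $-1$ is impossible, since the left side would equal $2$.
- If the value is $1$, all three members transmit in the reference run, and the use is marked.
- If the value is $0$, a single member $s$ transmits in all cases, and $a_s^0,a_s^1$ are distinct ordinary transmissions. This is impossible in form (b). In form (a), SS $s$ sends a packet in the reference run, and that packet is old because $h$ is fresh. It either collides or is delivered.

This proves the claim, and shows that in form (b) the use is always marked. By the definition of reaching, at most two triples in $S$ share the same $\tau_h$.

Let $C_w$ be the number of marked uses in window $w$ of the actual run. In form (a), add the number of triples that deliver an old packet in that window. Triple $h$ can do so in at most $\min\{q_h,k\}$ windows, so

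$$
\sum_w\mathbb E\,C_w\le M+\Psi,\tag{A.1}
$$

with $\Psi$ omitted in form (b).

Order $S$ by $\tau_h$. If $g_e$ is its $j$th element, at least $j-2$ elements $h$ have $\tau_h<\tau_{g_e}$. In those uses the actual run agrees with the reference run, so $C_w\ge(j-2)/2$. Since $g_e$ is uniform,

$$
\mathbb E[C_w\mid\text{other epochs}]\ge\frac1n\sum_{j=1}^{|S|}\frac{j-2}{2}\ge\frac{|S|^2}{4n}-\frac34.
$$

The probability that $e$ has a safe opening is $\sigma_e=\mathbb E|S|/n$. By Jensen's inequality, $\sigma_e^2\le(4\,\mathbb EC_w+3)/n$. Averaging over the monitored epochs and using (A.1) bounds the mean of $\sigma_e$ by the square root in (6).

A monitored epoch that is not missed is non-isolated, or has a risky opening, or has a safe opening. Adding the three bounds proves (a) and (b).

*Step 4: collision-free protocols.* Redefine the opening of an isolated $e$ as the first use, from the start of $e$ to the end of its window, that the BS assigns to a member of $g_e$. Before this use the run agrees with the reference run, and $e$ is missed if there is no such use.

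In the reference run, a use assigned to a fresh triple is either marked or delivers an old packet of that triple. Different triples have different opening uses. The count in Step 3 therefore applies to all openings, and Step 2 is not needed. This proves (c). $\blacksquare$

## Appendix B: Keeping Contention Apart from Data

Assume (5) and $R\le\sqrt\eta$. Modify Countdown$(R)$ so that contenders leave the request phase undisturbed. Immediately after it, they deliver their BRs in dedicated slots, using the binary tree algorithm [10] on a balanced tree of SS addresses.

The algorithm uses one slot, plus two for each collision, and at most $2N$ slots in all. At depth $d$ there are at most $\min\{2^d,\kappa_f/2\}$ collisions, and there are none if $2^d\ge N$. Splitting the depths at $2^d=N/R$ bounds the number of slots by

$$
1+4N/R+\kappa_f\log_2(2R).
$$

Repeat the proof of Theorem 1 with this quantity in place of $2\kappa_f$ and with $Z=6N\eta\log_2(2R)/R$. It gives a frame bound $\Lambda=O(N\eta\log(2R)/R)$. Inequality (3) becomes $\ell_f\le3N+s_f$, so the average of $H_i$ is still at most $4NR$. Hence $F(x)\le8NR/x$ for $x\ge6\Lambda$, and every delay is $O(N\eta\log(2R))$.

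## References

[1] M. Iloridou, E. Papapetrou, and F.-N. Pavlidou, "Analyzing the synergy between broadcast polling and piggybacking in WiMAX networks," arXiv:1612.03042, 2016.

[2] A. Vinel, Q. Ni, D. Staehle, and A. Turlikov, "Capacity analysis of reservation-based random access for broadband wireless access networks," *IEEE J. Sel. Areas Commun.*, vol. 27, no. 2, 2009.

[3] J. He, K. Yang, K. Guild, and H.-H. Chen, "On bandwidth request mechanism with piggyback in fixed IEEE 802.16 networks," *IEEE Trans. Wireless Commun.*, vol. 7, no. 12, 2008.

[4] Y. Ouyang and D. Teneketzis, "A common information-based multiple access protocol achieving full throughput and linear delay," arXiv:1506.08417, 2015.

[5] B. S. Chlebus, D. R. Kowalski, and M. A. Rokicki, "Maximum throughput of multiple access channels in adversarial environments," *Distrib. Comput.*, vol. 22, no. 2, 2009; arXiv:1801.00194.

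[6] M. Bienkowski, T. Jurdzinski, M. Korzeniowski, and D. R. Kowalski, "Distributed online and stochastic queueing on a multiple access channel," *ACM Trans. Algorithms*, vol. 14, no. 2, 2018.

[7] L. Anantharamu, B. S. Chlebus, D. R. Kowalski, and M. A. Rokicki, "Packet latency of deterministic broadcasting in adversarial multiple access channels," *J. Comput. Syst. Sci.*, vol. 99, 2019; arXiv:1701.00186.

[8] R. Binder, "A dynamic packet-switching system for satellite broadcast channels," in *Proc. IEEE ICC*, 1975.

[9] M. L. Molle, "On the capacity of infinite population multiple access protocols," *IEEE Trans. Inf. Theory*, vol. 28, no. 3, 1982.

[10] J. I. Capetanakis, "Tree algorithms for packet broadcast channels," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, 1979.
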